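# Hardness of Standard k-(S,T)-Connectivity: Every Factor below 2 with a Root, Every Constant Factor without One

Claude

*Autonomous unpublished manuscript*

## Abstract

Melkonian and Tardos approximate directed network design with crossing supermodular demands within a factor of 2. They split the demands at a root and solve the two halves exactly. We determine the limits of this method in the setting of Frank and Jordán. Here every vertex of $S$ needs $k$ arc-disjoint paths to every vertex of $T$, and every arc of positive cost goes from $S$ to $T$. This is the standard $k$-$(S,T)$-connectivity problem.

When $S$ and $T$ have a common vertex, the method gives a 2-approximation. We prove that this is optimal: for every $\epsilon>0$ there is a constant $k$ for which approximation within $2-\epsilon$ is NP-hard. When $S$ and $T$ are disjoint and $k$ is part of the input, we prove that every constant factor is NP-hard. In this case the factor is $\Omega(\sqrt{\log n/\log\log n})$ unless NP has quasi-polynomial time algorithms. Both lower bounds hold for unit costs and for raising the connectivity by one. They do not apply to the case $S=T=V$.

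**Keywords:** Network design; Supermodular functions; Setpairs; Connectivity augmentation; Hardness of approximation.

## 1 Introduction

We study the following problem. The input is a directed graph $G=(V,E_0\cup E)$ on $n$ vertices, two sets $S,T\subseteq V$, and an integer $k$. Parallel arcs are allowed. The arcs of $E_0$ are free. The arcs of $E$, called *links*, have nonnegative costs, and each link has its tail in $S$ and its head in $T$. We want a cheapest set of links that, together with $E_0$, contains $k$ arc-disjoint paths from $s$ to $t$ for all distinct $s\in S$ and $t\in T$.

Call $U\subseteq V$ a *cut* if $U\cap S\ne\emptyset$ and $T\setminus U\neq\emptyset$. Let $d_0(U)$ be the number of free arcs leaving $U$, let $\delta_E(U)$ be the set of links leaving $U$, and put $f(U)=k-d_0(U)$. By Menger's theorem the problem is the integer program

$$\text{minimize}\ \sum_{e\in E}c_ex_e \tag{1}$$

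subject to

$$
\begin{aligned}
\sum_{e\in\delta_E(U)}x_e&\ge f(U), &&\text{for each cut } U,\\
x_e&\in\{0,1\}, &&\text{for each } e\in E.
\end{aligned}
$$

Cheriyan and Laekhanukit [3] call this the *standard $k$-$(S,T)$-connectivity* problem. An instance is *rooted* if $S\cap T\neq\emptyset$. It is an *augmentation instance* if $d_0(U)\ge k-1$ for every cut. The cuts with $d_0(U)=k-1$ are then called *tight*, and a set of links is feasible exactly when each tight cut is left by one of them.

The problem has several well-known special cases. For $S=T=V$ the function $f$ is crossing supermodular, and (1) is the minimum cost $k$-arc-connected subgraph problem. If also $k=1$, it is the Strong Connectivity problem. The minimum cost $k$-vertex-connected spanning subgraph problem is a special case too [3].

In general, $f(U)+f(U')\le f(U\cap U')+f(U\cup U')$ whenever all four sets are cuts. Frank and Jordán [8] expressed this property through *crossing bisupermodular* functions on the setpairs $(U\cap S,\,T\setminus U)$. They solved (1) exactly when arbitrarily many copies of every arc from $S$ to $T$ are available at unit cost.

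For general costs, the basic technique is to take the union of two exactly solved rooted problems. Frederickson and JáJá [9] obtained a 2-approximation for Strong Connectivity in this way. Melkonian and Tardos [13] extended it to all crossing supermodular functions. They also gave a 4-approximation by iterative rounding, which Gabow [10] improved to 3, and they asked which other directed problems their techniques can handle.

Setpairs are the natural next case. Cheriyan and Vempala [4] showed that iterative rounding gives an $O(\sqrt{|E|})$-approximation for crossing bisupermodular functions. Cheriyan and Laekhanukit [3] gave an $O(\log k\log n)$-approximation for (1), and a 2-approximation for $k=1$. For augmentation instances the factor is $O(\log n)$; see [3, 15].

Several special cases have recently improved. Hajiaghayi and Yun [11] went below 2 for Strong Connectivity with arbitrary costs. Neuwohner, Silina and Zlatin [14] did so for the related problem of covering a cross-free family with bounded cost ratio. Constant factors are now known for vertex-connectivity augmentation [2] and for $k$-vertex-connected subgraphs [17]. On the other side, the only hardness we know of for (1) is the APX-hardness inherited from its special cases. It was therefore possible that uncrossing always gives a constant factor, and that the union of two rooted solutions can always be improved.

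Our two main results rule out both possibilities, unless P = NP.

**Theorem 1** *Rooted instances of (1) can be approximated within a factor of 2. For every $\epsilon>0$ there is a constant $k$ for which it is NP-hard to approximate them within $2-\epsilon$. This holds even for augmentation instances with unit costs and $|S\cap T|=1$.*

**Theorem 2** *Consider augmentation instances of (1) with unit costs and $S\cap T=\emptyset$, where $k$ is part of the input. It is NP-hard to approximate them within any constant factor. Moreover, for some constant $c>0$, no polynomial time algorithm achieves the factor $c\sqrt{\log n/\log\log n}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log N\log\log N)})$.*

The upper bound in Theorem 1 follows from known results, and our contribution is the two lower bounds. Theorem 2 also applies to the setpair problem of [4], already for demands in $\{0,1\}$. It shows that the constant factors for vertex connectivity do not extend to all crossing bisupermodular functions.

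The paper is organized as follows. Section 2 recalls the 2-approximation. Section 3 introduces a selection problem on acyclic graphs and proves that it is hard to approximate. Section 4 encodes its two-level case as a rooted instance of (1), which proves Theorem 1. Section 5 encodes the general case and proves Theorem 2. Section 6 discusses what remains open.

## 2 The 2-approximation Algorithm

We use the following theorem of Frank [7]. Let a digraph have a root $r$ and a terminal set $T$, and suppose that every arc of positive cost has its head in $T$. Then a minimum cost subgraph with $k$ arc-disjoint paths from $r$ to each vertex of $T\setminus\{r\}$ can be found in polynomial time. The algorithm below is that of [9, 13], with this theorem as its subroutine.

**Algorithm 1** *Splitting at a root $r\in S\cap T$*

1. *Find a cheapest set of links that gives $k$ arc-disjoint paths from $r$ to each vertex of $T\setminus\{r\}$.*
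2. *Using the reverse graph, find a cheapest set of links that gives $k$ arc-disjoint paths from each vertex of $S\setminus\{r\}$ to $r$.*
3. *Return the union of the two sets.*

The first set satisfies the cuts that contain $r$, and the second satisfies the other cuts. An optimal solution of (1) is feasible for both subproblems. Hence the union is feasible and costs at most twice the optimum.

## 3 A Selection Problem

A *selection system* is an acyclic digraph $\Gamma$ whose vertices are *sources*, *sinks* and *nodes*, with the following structure.

- Each source is incident to a single arc, which goes to a node. Each sink is incident to a single arc, which comes from a node.
- There is at most one directed path from any vertex to any other. We call this the *unique path property*.
- For a node $m$, let $I_m$ and $O_m$ be the sets of entering and leaving arcs. We have $|I_m|\ge2$. The set $O_m$ is partitioned into one or more nonempty lists, called the *options* of $m$.
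- Each arc of $I_m$ has a *successor* in $O_m$. We write $I(b)$ for the set of arcs whose successor is $b$. This set may be empty.

A *route* starts at a source and follows successors until it reaches a sink. A set $F$ of routes is *feasible* if every node has an option all of whose arcs lie on routes of $F$. Let $\mathrm{opt}(\Gamma)$ be the smallest size of a feasible set, or $\infty$ if there is none. Whether it is finite can be checked by taking all routes.

Our reductions will have one unit cost link for each route, going from its source to its sink. The outline is as follows.

- We build systems with $h$ layers of nodes. In the satisfiable case one set of routes serves all layers. In the unsatisfiable case almost every route serves only one layer.
- We express the requirement at a node through the vertex covers of a bipartite graph.
- We design free arcs so that the tight cuts correspond to these vertex covers. The difficulty is that a single cut function must do this for all nodes at once.

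This section carries out the first two steps.

A *Label Cover* instance consists of a bipartite multigraph with sides $P,Q$ and edge set $\mathcal E$, alphabets $\Sigma_P,\Sigma_Q$, and a map $\pi_e:\Sigma_P\to\Sigma_Q$ for each edge. A labeling satisfies $e$ if $\pi_e$ maps the label of its $P$-end to the label of its $Q$-end. We use two known results.

**Fact 1** ([1, 16]; see [6] for the degree bound) *Let $0<\delta\le1/2$. A 3-CNF formula of size $N$ can be transformed in time $N^{O(\log(1/\delta))}$ into a Label Cover instance whose degrees and alphabet sizes are at most $q=(1/\delta)^{O(1)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a $\delta$ fraction of them.*

**Fact 2** (Weil; see [12, Theorem 5.38]) *If $p$ is prime and $g\in\mathbb F_p[y]$ has degree $D$ with $1\le D<p$, then $\big|\sum_{y\in\mathbb F_p}e^{2\pi \mathrm i g(y)/p}\big|\le(D-1)\sqrt p$.*

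The layers in the next lemma follow the multilayered Label Cover of Dinur, Guruswami, Khot and Regev [5]. We add a lifting step, which creates the unique path property and preserves soundness.

**Lemma 1** *Let $h\ge2$ and $0<\delta\le1/h$. From a 3-CNF formula of size $N$ one can construct a selection system $\Gamma$ and an integer $M$, in time $N^{O(h\log(1/\delta))}\,2^{O(h^2\log(1/\delta))}$, with the following properties.*

1. *The nodes form $h$ layers. Arcs go from sources to layer 1, from layer $i$ to layer $i+1$, and from layer $h$ to sinks. All degrees are bounded by a function of $h$ and $\delta$.*
2. *If the formula is satisfiable, then $\mathrm{opt}(\Gamma)\le M$.*
3. *Otherwise $\mathrm{opt}(\Gamma)\ge h\,(1-(h-1)\delta)\,M$.*

**Proof:** Take the instance of Fact 1. A *chain* is a tuple $C=(e_1,\dots,e_{h-1})\in\mathcal E^{h-1}$. For $1\le i\le h$, its *view* $C^i$ is the tuple whose $j$th entry is the $Q$-end of $e_j$ if $j<i$, and the $P$-end of $e_j$ if $j\ge i$. The labels of layer $i$ form the set $\Lambda_i=\Sigma_Q^{\,i-1}\times\Sigma_P^{\,h-i}$. For $i<j$, let $\pi_C^{ij}:\Lambda_i\to\Lambda_j$ apply $\pi_{e_l}$ to coordinate $l$ for $i\le l<j$ and leave the other coordinates unchanged. Let $\pi_C^{ii}$ be the identity.

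Let $p$ be the smallest prime with $p\ge36h^2q^{2h}/\delta^2$. Each view belongs to at most $q^h$ chains, and $|\Lambda_i|\le q^h$. So we can choose numbers $\nu_i(C,\alpha)\in\mathbb F_p$, for $\alpha\in\Lambda_i$, that are distinct among the pairs $(C,\alpha)$ with the same view $C^i$.

Let $Z=(\mathbb F_p^3)^{h-1}$, regarded as $h-1$ blocks of three coordinates. For $i<h$ and $y\in\mathbb F_p\setminus\{0\}$, define the *offset* $o_i(C,\alpha,y)\in Z$. It is zero outside block $i$, and its block $i$ is

$$\big(y^{3i-2},\ y^{3i-1},\ y^{3i}+\nu_i(C,\alpha)\big).$$

*The system.* Layer $i$ has a node $(i,v,x)$ for each view $v$ of that layer and each $x\in Z$. For each chain $C$, each $y\neq0$, each $\alpha\in\Lambda_i$ and each $x\in Z$, there is an arc

$$[i,C,y,\alpha,x].$$

It leaves the node $(i,C^i,x)$ and belongs to the option of that node named $\alpha$. The order within an option is arbitrary.

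If $i<h$, put $x'=x+o_i(C,\alpha,y)$. The arc enters the node $(i+1,C^{i+1},x')$, and its successor is

$$[i+1,\,C,\,y,\,\pi_C^{i,i+1}(\alpha),\,x'].$$

If $i=h$, the arc enters a sink of its own. Finally, for each arc $b$ leaving a node of layer 1, we add a source and an arc from it to that node, with successor $b$.

Every node has between $p-1$ and $q^{2h}p$ entering arcs, and at most $q^{2h}p$ leaving arcs. Since $\log p=O(h\log(1/\delta))$, the running time is as claimed.

*Unique paths.* Consider two paths from the same node of layer $i$ to the same later node. Only the first arc of a path changes block $i$, so their first arcs have the same offset. The first two entries of block $i$ determine $y$. The third then determines $\nu_i(C,\alpha)$, and hence $(C,\alpha)$. So the first arcs coincide, and by induction the paths coincide. Sources and sinks have degree one, so the property holds for them too.

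*Completeness.* Put $M=|\mathcal E|^{h-1}(p-1)|Z|$. A labeling that satisfies all edges gives a label to every view, and $\pi_C^{ij}$ maps the label of $C^i$ to that of $C^j$. Take the $M$ routes through the arcs $[1,C,y,\alpha,x]$ in which $\alpha$ is the label of $C^1$. For fixed $C$ and $y$, passing to the successor translates $x$ by a fixed vector. These routes therefore contain every arc $[i,C,y,\alpha,x]$ in which $\alpha$ is the label of $C^i$. So they form a feasible set.

*Soundness.* Suppose the formula is unsatisfiable, and let $F$ be feasible. At each node $(i,v,x)$ choose an option $\ell(i,v,x)$ whose arcs lie on routes of $F$, and mark these arcs. Exactly $M$ marked arcs leave each layer.

For $i<j$, let $M_{ij}$ count the marked arcs leaving layer $i$ whose iterated successor leaving layer $j$ is also marked. A route contains at most one marked arc that has no marked iterated successor. Thus

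$$|F|\ge hM-\sum_{i<j}M_{ij}. \tag{2}$$

Fix $i<j$, and let $Z_{ij}$ be the subgroup of $Z$ supported on blocks $i,\dots,j-1$. For fixed $C$ and $\alpha\in\Lambda_i$, the total offset from layer $i$ to layer $j$ is

$$o(y)=\sum_{l=i}^{j-1}o_l\big(C,\pi_C^{il}(\alpha),y\big)\in Z_{ij}.$$

Up to additive constants, its coordinates are distinct positive powers of $y$. Any nonzero linear combination of them is thus a nonconstant polynomial of degree less than $3h$. By Fact 2, every nontrivial character $\chi$ of $Z_{ij}$ satisfies

$$\big|\mathbb E_{y\ne0}\,\chi(o(y))\big|\le\frac{3h\sqrt p}{p-1}\le\frac{6h}{\sqrt p}\le\delta q^{-h}.$$

Let $K$ be a coset of $Z_{ij}$ and let $g,g':K\to\{0,1\}$. Fourier expansion, the Cauchy–Schwarz inequality and Parseval's identity give

$$\mathbb E_{x\in K,\,y\neq0}\ g(x)\,g'(x+o(y))\le(\mathbb E g)(\mathbb E g')+\delta q^{-h}. \tag{3}$$

Let $P^K_{i,v}$ be the distribution of $\ell(i,v,x)$ for uniform $x\in K$. Apply (3) to the indicators of $\ell(i,C^i,x)=\alpha$ and $\ell(j,C^j,x)=\pi_C^{ij}(\alpha)$. Summing over $\alpha$ and averaging over $K$ and $C$, we get

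$$\frac{M_{ij}}M\le\mathbb E_K\,\mathbb E_C\sum_{\alpha\in\Lambda_i}P^K_{i,C^i}(\alpha)\,P^K_{j,C^j}\big(\pi_C^{ij}(\alpha)\big)+\delta .$$

Fix $K$, and label all views of layers $i$ and $j$ independently according to these distributions. The expression after $\mathbb E_K$ is the probability that $\pi_C^{ij}$ maps the label of $C^i$ to the label of $C^j$.

Now fix these labels, and fix all edges of $C$ except $e_i$. Coordinate $i$ of the label of $C^i$ depends only on the $P$-end of $e_i$. Coordinate $i$ of the label of $C^j$ depends only on its $Q$-end. These coordinates form a labeling of the Label Cover instance, and the event above requires this labeling to satisfy $e_i$. So its probability is at most $\delta$. Hence $M_{ij}\le2\delta M$, and (2) gives the third property. $\square$

We turn to the requirement at a single node $m$ of an arbitrary selection system. Take two new symbols $a'_m$ and $b'_m$, and define a bipartite graph $H_m$ with sides $I_m\cup\{a'_m\}$ and $O_m\cup\{b'_m\}$. For each option $(b_1,\dots,b_L)$, put $b_0=b'_m$ and add

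- an edge between $b_{j-1}$ and each $a\in I(b_j)$, for $1\le j\le L$;
- an edge between $b_L$ and $a'_m$.

The graph $H_m$ has at most $|I_m|+|O_m|$ edges. A *cover at $m$* is a pair $(X,Y)$ with $X\subseteq I_m$ and $Y\subseteq O_m$ such that every edge of $H_m$ has an end in $X\cup Y$. A route *crosses* the cover if it enters $m$ by an arc of $X$ and leaves $m$ by an arc of $Y$.

**Lemma 2** *A set $F$ of routes is feasible if and only if every cover at every node is crossed by a route of $F$.*

**Proof:** Suppose that all arcs of an option $(b_1,\dots,b_L)$ of $m$ lie on routes of $F$, and let $(X,Y)$ be a cover at $m$. The edge between $b_L$ and $a'_m$ forces $b_L\in Y$. Let $j\ge1$ be the least index with $b_j\in Y$. Then $b_{j-1}\notin Y$, so $I(b_j)\subseteq X$. A route of $F$ through $b_j$ therefore crosses $(X,Y)$.

Conversely, suppose that each option of $m$ has an arc $b_j$ that lies on no route of $F$. For each option, put $I(b_1)\cup\dots\cup I(b_j)$ into $X$ and put $b_j,\dots,b_L$ into $Y$. This is a cover. A route that crosses it must use one of the selected arcs $b_j$, so it is not in $F$. $\square$

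## 4 The Lower Bound for Rooted Instances

Call a selection system *two-level* if it has the form of Lemma 1 with $h=2$. We call the nodes of layer 1 *low* and those of layer 2 *high*. From now on, a *thick arc* means $k$ parallel free arcs. A cut that is left by a thick arc has $d_0(U)\ge k$.

**Lemma 3** *Let $\Gamma$ be a two-level system with $|I_m|+|O_m|\le d$ for all nodes. In polynomial time one can construct an augmentation instance with $|S\cap T|=1$ and with one link for each route, in which a set of links is feasible exactly when the corresponding routes are. The value of $k$ depends only on $d$.*

**Proof:** Put $\Delta=d^2+d$ and $k=2(1+d+d\Delta)$. The vertices of $G$ are those of $\Gamma$, a root $r$, and a new vertex $z_m$ for each node $m$. The set $S$ consists of $r$, the sources and the low nodes. The set $T$ consists of $r$, the sinks and the high nodes. Each route gives a link from its source to its sink.

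The *cluster* $V_m$ consists of $m$, $z_m$, and the sources or sinks adjacent to $m$. For $a\in I_m$ let $v(a)$ be its tail, and for $b\in O_m$ let $v(b)$ be its head; this notation is relative to $m$. If $m$ is low, put $v(a'_m)=z_m$ and $v(b'_m)=m$. If $m$ is high, put $v(a'_m)=m$ and $v(b'_m)=z_m$.

We add the free arcs in six steps.

1. For each node $m$ and each edge $ab$ of $H_m$, where $a$ is on the entering side, add an arc $v(b)\to v(a)$.
2. For each low node $m$, add thick arcs $z_m\to m$ and $z_m\to r$. For each source $s\in V_m$, add a thick arc $s\to m$ and single arcs $m\to s$ and $s\to r$.
3. For each high node $u$, add thick arcs $u\to z_u$ and $r\to z_u$. For each sink $t\in V_u$, add a thick arc $u\to t$ and single arcs $t\to u$ and $r\to t$.

So far, every arc between two clusters comes from step 1. It goes from a high cluster $V_u$ to a low cluster $V_m$, where $m$ and $u$ are adjacent in $\Gamma$. Let $\beta_{mu}$ be the number of these arcs. At most $\Delta$ arcs leave any high cluster, and at most $\Delta$ arcs enter any low cluster.

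4. Add arcs $u\to r$ until exactly $\Delta$ arcs leave each high cluster $V_u$. Add arcs $r\to m$ until exactly $\Delta$ arcs enter each low cluster $V_m$.
5. For each adjacent low $m$ and high $u$, add $\Delta-\beta_{mu}$ arcs $m\to u$.
6. Add $\rho_m$ arcs $m\to r$ for each low $m$, and $\rho_u$ arcs $r\to u$ for each high $u$, where

$$\rho_m=k-1-|I_m|-\sum_{u}(\Delta-\beta_{mu}),\qquad \rho_u=k-1-|O_u|-\sum_m(\Delta-\beta_{mu}).$$

The sums run over adjacent nodes. By the choice of $k$, all these numbers are at least $k/2$. Steps 5 and 6 add no arc that leaves a high cluster or enters a low cluster.

*Case 1: cuts $U$ with $r\notin U$.* Suppose $d_0(U)<k$, so that no thick arc leaves $U$. Since $U$ meets $S$, it contains a low node $m$. By step 6 it contains only one. It follows that $U$ misses all other low clusters, and that $z_m\notin U$. Put

$$X=\{a\in I_m:v(a)\in U\},\qquad Y=\{b\in O_m:v(b)\notin U\}. \tag{4}$$

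The following disjoint groups of arcs leave $U$.

(a) The $\rho_m$ arcs $m\to r$.

(b) For each source $s\in V_m$, one of the single arcs $m\to s$ and $s\to r$ of step 2.

(c) For each high neighbor $u$ of $m$, a group of $\Delta-\beta_{mu}$ arcs. If $u\notin U$, these are the arcs $m\to u$. If $u\in U$, then $V_u\subseteq U$, and they are the arcs that leave $V_u$ and do not end in $V_m$.

(d) The arc of step 1 for each edge of $H_m$ that has no end in $X\cup Y$.

(e) The single arc $t\to u$ of step 3 for each sink $t\in U$ whose node $u$ is outside $U$.

Groups (a), (b) and (c) contain exactly $k-1$ arcs. So $U$ is tight, and groups (d) and (e) are empty. In particular $(X,Y)$ is a cover at $m$. A route that crosses it has its source in $U$. Its high node is outside $U$, and so is its sink, since (e) is empty. Hence its link leaves $U$.

Conversely, let $(X,Y)$ be a cover at a low node $m$, and put

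$$U=\{m\}\cup\{v(a):a\in X\}\cup\bigcup_{b\in O_m\setminus Y}V_{v(b)}.$$

Distinct arcs of $O_m$ have distinct heads by the unique path property, so (4) recovers $(X,Y)$. The only free arcs leaving $U$ are those of groups (a), (b) and (c). So $U$ is tight. A link leaves $U$ exactly when its route crosses $(X,Y)$.

*Case 2: cuts $U$ with $r\in U$.* The rules for the free arcs are symmetric under reversing all arcs and exchanging low with high. So the count of Case 1 applies to the arcs entering $V\setminus U$.

If $d_0(U)<k$, then $U$ is tight, exactly one high node $m$ is outside $U$, and (4) defines a cover at $m$. Moreover, whenever a low node is in $U$, so are its sources. Hence the link of any route that crosses this cover leaves $U$.

Conversely, let $(X,Y)$ be a cover at a high node $m$. The set

$$\{m\}\cup\{v(b):b\in Y\}\cup\bigcup_{a\in I_m\setminus X}V_{v(a)}$$

is the complement of a tight cut. A link leaves this cut exactly when its route crosses $(X,Y)$.

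We have shown that $d_0(U)\ge k-1$ for every cut. We have also shown that a set of links leaves all tight cuts if and only if its routes cross all covers. Lemma 2 completes the proof. $\square$

**Proof of Theorem 1:** The upper bound was given in Section 2. For the lower bound we may assume $\epsilon<1$. Apply Lemma 1 with $h=2$ and $\delta=\epsilon/4$, and then apply Lemma 3 with unit costs. The degrees of $\Gamma$, and hence $k$, are bounded in terms of $\epsilon$ alone. The optimum is at most $M$ if the formula is satisfiable, and at least $(2-\epsilon/2)M$ otherwise. $\square$

## 5 The Lower Bound without a Root

A root has only two sides, so the construction of Section 4 can accommodate only two layers. For more layers we use a different idea. A pair of terminal sets spans a connected subgraph of $\Gamma$. We arrange that its cut value is $k$ plus a sum of local terms, one for each node of this subgraph, plus a penalty for cycles. At most one local term can be negative, and that term identifies a node and a cover at it.

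**Lemma 4** *From any selection system $\Gamma$ one can construct in polynomial time an augmentation instance with $S\cap T=\emptyset$ and with one link for each route, in which a set of links is feasible exactly when the corresponding routes are.*

We first give the construction, and then prove the lemma through Lemmas 5 to 8.

Extend $\Gamma$ to a graph $\Gamma^+$ by giving each node $m$ two new sources $s_m,s'_m$ and two new sinks $t_m,t'_m$. Their arcs are

$$a_m=(s_m,m),\quad a'_m=(s'_m,m),\quad b_m=(m,t_m),\quad b'_m=(m,t'_m).$$

Thus the two symbols used in $H_m$ are now arcs. Put $I_m^+=I_m\cup\{a_m,a'_m\}$ and $O_m^+=O_m\cup\{b_m,b'_m\}$. The graph $\Gamma^+$ still has the unique path property. Let $S$ and $T$ be its sets of sources and sinks. Links come only from the routes of $\Gamma$.

**The local functions.** Put $\lambda=1+\max_m|I_m|$. Every element of $I_m\cup O_m$ has degree less than $\lambda$ in $H_m$. Form a multigraph $H_m^+$ by joining each $a\in I_m$ to $b_m$, and each $b\in O_m$ to $a_m$. Use as many parallel edges as are needed to give every element of $I_m\cup O_m$ degree exactly $\lambda$. Each such element gets at least one new edge.

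For $X\subseteq I_m^+$ and $Y\subseteq O_m^+$, let $\mathrm{unc}_m(X,Y)$ count the edges of $H_m^+$ with no end in $X\cup Y$. Writing $[\cdot]$ for an indicator, define

$$
\psi_m(X,Y)=\mathrm{unc}_m(X,Y)+[a_m\notin X]+[b_m\notin Y]+[a_m\in X][b'_m\in Y]+[a'_m\in X][b_m\in Y].
$$

**Lemma 5** *The function $\psi_m$ takes nonnegative integer values and has the following properties.*

1. *$\psi_m(X,Y)=0$ if and only if $X=X_0\cup\{a_m\}$ and $Y=Y_0\cup\{b_m\}$ for a cover $(X_0,Y_0)$ at $m$.*
2. *Suppose $\psi_m(X,Y)=1$. If $b_m\notin Y$, then $I_m\subseteq X$. If $a_m\notin X$, then $O_m\subseteq Y$.*
3. *$\psi_m(I_m^+,\{b\})=\psi_m(\{a\},O_m^+)=1$ for all $b\in O_m$ and $a\in I_m$.*

**Proof:** The last four terms vanish exactly when $a_m\in X$, $b_m\in Y$, $a'_m\notin X$ and $b'_m\notin Y$. All the new edges are then covered, and the first property follows.

If $b_m\notin Y$, the term $[b_m\notin Y]$ already contributes 1. Any $a\in I_m\setminus X$ would in addition leave an edge $ab_m$ uncovered. This and the symmetric argument give the second property.

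In the third property all edges are covered, and exactly one of the last four terms equals 1. $\square$

An edge $ab$ contributes $(1-[a\in X])(1-[b\in Y])$ to $\mathrm{unc}_m$. Expanding these products, we can write

$$\psi_m(X,Y)=\psi_m(\emptyset,\emptyset)-\sum_{e\in X\cup Y}w_m(e)+\sum_{a\in X,\,b\in Y}\mu_m(a,b), \tag{5}$$

where all $w_m(e)$ and $\mu_m(a,b)$ are nonnegative integers. We have $w_m(e)=\lambda$ for every $e\in I_m\cup O_m$. Since $|I_m|\ge2$, we also have $\psi_m(\emptyset,\emptyset)\ge2\lambda+2$. Hence

$$\gamma_m=\psi_m(\emptyset,\emptyset)-1-2\lambda$$

is positive.

A terminal $z\in S\cup T$ has a single arc $e$, which is incident to a single node $m$. Put $w(z)=w_m(e)$, and let

$$W=w(S)+w(T),\qquad k=W-2\lambda .$$

The graph $\Gamma$ has at least two sources, each of weight $\lambda$, and each $s_m$ has positive weight. So $k\ge1$.

**The free arcs.** The vertices of $G$ are $S\cup T$, two vertices $\sigma$ and $\tau$, and two copies $m^-,m^+$ of each node $m$. Write $s^-=s$ for a source and $t^+=t$ for a sink. The thick arcs are

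- $u^-\to v^-$ for each arc $(u,v)$ of $\Gamma^+$ whose head is a node;
- $u^+\to v^+$ for each arc $(u,v)$ of $\Gamma^+$ whose tail is a node;
- $s\to\sigma$ for each $s\in S$, and $\tau\to t$ for each $t\in T$;
- $s\to t$ whenever $\Gamma^+$ has no path from $s\in S$ to $t\in T$.

The remaining free arcs are

- $w(s)$ arcs $\sigma\to s$ for each $s\in S$, and $w(t)$ arcs $t\to\tau$ for each $t\in T$;
- $\gamma_m$ arcs $m^-\to m^+$ for each node $m$;
- $\mu_m(a,b)$ arcs $u^-\to v^+$ for each node $m$, each $a=(u,m)\in I_m^+$ and each $b=(m,v)\in O_m^+$.

**The cut values.** Call a pair $(A,B)$ of nonempty sets $A\subseteq S$ and $B\subseteq T$ *compatible* if $\Gamma^+$ has a path from every vertex of $A$ to every vertex of $B$. For such a pair define

$$X_m=\{a\in I_m^+:\text{the tail of }a\text{ is reachable from }A\},$$
$$Y_m=\{b\in O_m^+:B\text{ is reachable from the head of }b\}.$$

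Paths of length zero are allowed here. A node or arc of $\Gamma^+$ is *active* if it lies on a path from $A$ to $B$. A node $m$ is active exactly when $X_m$ and $Y_m$ are both nonempty. In that case $X_m\cup Y_m$ is the set of active arcs at $m$.

Let $n_*$ be the number of active nodes, and let $e_*$ be the number of active arcs that join two nodes. These nodes and arcs form a connected graph. Indeed, take $s,s'\in A$ and $t,t'\in B$. The $s$–$t'$ path has the same first node as the $s$–$t$ path, and the same last node as the $s'$–$t'$ path. So $e_*\ge n_*-1$. Put

$$\Phi(A,B)=k+\sum_{m\text{ active}}\big(\psi_m(X_m,Y_m)-1\big)+2\lambda\,(e_*-n_*+1). \tag{6}$$

**Lemma 6** *Let $U$ be a cut that is left by no thick arc. Then $A=U\cap S$ and $B=T\setminus U$ are compatible, and $d_0(U)\ge\Phi(A,B)$. Conversely, every compatible pair $(A,B)$ arises in this way from a cut with $d_0(U)=\Phi(A,B)$.*

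**Proof:** The thick arcs force $(A,B)$ to be compatible, and they force $\sigma\in U$ and $\tau\notin U$. They also force $m^-\in U$ when $X_m\ne\emptyset$, and $m^+\notin U$ when $Y_m\ne\emptyset$. Counting the remaining free arcs gives

$$d_0(U)\ge W-w(A)-w(B)+\sum_{m\text{ active}}\Big(\gamma_m+\sum_{a\in X_m,\,b\in Y_m}\mu_m(a,b)\Big). \tag{7}$$

For any compatible pair, the cut

$$U=A\cup(T\setminus B)\cup\{\sigma\}\cup\{m^-:X_m\ne\emptyset\}\cup\{m^+:Y_m=\emptyset\}$$

is left by no thick arc and attains equality in (7).

It remains to identify the right side of (7). Sum (5) over the active nodes. An active arc between two nodes contributes $-\lambda$ at each end. The arc of a terminal $z$ is active exactly when $z\in A\cup B$, and it then contributes $-w(z)$. Therefore

$$\sum_{m\text{ active}}\big(\psi_m(X_m,Y_m)-1\big)=2\lambda(n_*-e_*)-w(A)-w(B)+\sum_{m\text{ active}}\Big(\gamma_m+\sum_{a\in X_m,\,b\in Y_m}\mu_m(a,b)\Big).$$

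Since $W=k+2\lambda$, the right side of (7) equals $\Phi(A,B)$. $\square$

**Lemma 7** *Every cut satisfies $d_0(U)\ge k-1$. For every tight cut $U$ there is a cover at some node such that the link of each route crossing this cover leaves $U$.*

**Proof:** Suppose $d_0(U)<k$, and let $(A,B)$ be as in Lemma 6. If $\psi_m(X_m,Y_m)=0$, then $s_m\in A$ and $t_m\in B$ by Lemma 5. If this held for two nodes, compatibility would give a path from each of them to the other. As $\Gamma^+$ is acyclic, it holds for at most one node.

By (6) we get $d_0(U)=k-1$. We also see that exactly one node $m$ has $\psi_m(X_m,Y_m)=0$, and that every other active node $u$ has $\psi_u(X_u,Y_u)=1$. By Lemma 5, the pair $(X_m\cap I_m,\,Y_m\cap O_m)$ is a cover at $m$.

Take a route that crosses this cover, and follow it backwards from $m$. Its arc into $m$ is active. Suppose we have reached an active arc of the route whose tail is a node $u$. Then $u$ is active. There is no path from $s_m$ to $t_u$, so $t_u\notin B$, and hence $b_u\notin Y_u$. The second property of Lemma 5 gives $I_u\subseteq X_u$. So the preceding arc of the route is active too.

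By induction the first arc of the route is active, which means that its source is in $A$. The symmetric argument, going forwards from $m$, shows that its sink is in $B$. Thus its link leaves $U$. $\square$

**Lemma 8** *For every cover $(X,Y)$ at a node $m$, there is a tight cut that is left only by links whose routes cross $(X,Y)$.*

**Proof:** Let $A$ be the set of sources of $\Gamma^+$ that have a path to $m$ ending with an arc of $X\cup\{a_m\}$. Let $B$ be the set of sinks that have a path from $m$ starting with an arc of $Y\cup\{b_m\}$. This pair is compatible. By the unique path property, every path from $A$ to $B$ passes through $m$, and

$$X_m=X\cup\{a_m\},\qquad Y_m=Y\cup\{b_m\}.$$

So $\psi_m(X_m,Y_m)=0$.

Let $u$ be an active node that precedes $m$. Its path to $m$ ends with an arc of $X$. Hence every source that reaches $u$ is in $A$, and $X_u=I_u^+$. Every path from $u$ to $B$ passes through $m$. Hence $Y_u$ consists of a single arc of $O_u$, the first arc of the path from $u$ to $m$. By the third property of Lemma 5, $\psi_u(X_u,Y_u)=1$. The same holds, symmetrically, for the active nodes that follow $m$.

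Each active node before $m$ has exactly one active leaving arc, and each active node after $m$ has exactly one active entering arc. These are all the active arcs between nodes, so $e_*=n_*-1$. Thus $\Phi(A,B)=k-1$, and Lemma 6 gives a tight cut $U$ with $U\cap S=A$ and $T\setminus U=B$.

If a link leaves $U$, its route is a path of $\Gamma$ from $A$ to $B$. It enters $m$ by an arc of $X$ and leaves $m$ by an arc of $Y$. $\square$

Lemmas 7 and 8, together with Lemma 2, prove Lemma 4. All arc multiplicities, and $k$ itself, are polynomial in the size of $\Gamma$.

**Proof of Theorem 2:** Apply Lemma 1 with $\delta=1/(2h)$, and then apply Lemma 4 with unit costs. The optimum is at most $M$ if the formula is satisfiable, and more than $hM/2$ otherwise. For every fixed $h$ the reduction takes polynomial time. This proves the first statement.

For the second statement take $h=\lceil\log_2N\rceil$. The running time of the reduction and the size of its output are at most

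$$2^{O(h^2\log h)}=N^{O(\log N\log\log N)}.$$

In particular $\log n=O(h^2\log h)$, so $h=\Omega(\sqrt{\log n/\log\log n})$. For a small enough $c$, a polynomial time algorithm with the stated factor would therefore decide satisfiability in time $N^{O(\log N\log\log N)}$. $\square$

## 6 Concluding remarks

For rooted instances of (1), no polynomial time algorithm improves on the factor of Algorithm 1 by an absolute constant, unless P = NP. Without a root, the best factor for augmentation instances lies between $\Omega(\sqrt{\log n/\log\log n})$, under the assumption of Theorem 2, and $O(\log n)$. Closing this gap is open. Our unrooted instances have large $k$, and we do not know how the best factor grows with $k$ when $k$ is fixed.

We have not settled whether 2 is the best factor for crossing supermodular *set* functions, the class considered in [13]. Our reduction needs $S$ and $T$ to differ. In Section 4, a tight cut of a low node and the complement of a tight cut of a high node can both contain these two nodes. Their differences may then contain no vertex of $S$ and no vertex of $T$, respectively, so uncrossing them produces no new demand. When $S=T=V$ it does produce one. The result of [11] for Strong Connectivity suggests that a factor below 2 may be possible for that whole class.
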